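# The value of outcome-free records for pointwise treatment effects under unknown covariate-dependent labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much outcome-free covariate–treatment records help in estimating a conditional average treatment effect (CATE) at the center of the unit cube when the labeled records have a different, unknown covariate distribution. Responses are binary, overlap holds, and both covariate densities are bounded above and away from zero. The propensity, control mean, contrast and density ratio have known Hölder orders $\alpha,\beta\in(0,1]$, $\gamma\ge1$ and $\sigma\in[0,1]$. We find the minimax absolute-error rate for all labeled counts $n\ge2$ and all auxiliary counts. The bounds match up to constants when $\alpha+\sigma\ne\beta$, and up to a factor $(\log n)^4$ otherwise. The rate previously known for a common, known uniform design holds uniformly in the counts if and only if $\sigma\ge\beta\{1-(\alpha+\beta)(2\gamma+d)/(\gamma d)\}$. Below this threshold new exponents appear. Below half of it, the auxiliary sample must exceed the labeled sample by a polynomial factor before the rate improves at all. Matched pairs and triples attain the rate. The lower bound uses a multiscale prior whose selection weight hides the contrast through an exact telescoping identity.

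## 1 Introduction

This paper gives the pointwise minimax rate for the CATE from $n$ labeled records and $m$ outcome-free records when labeling depends on the covariates in an unknown way. Put $N=n+m$, $S=\alpha+\beta$ and $\lambda=2+d/\gamma$, where $d$ is the covariate dimension. The starting point is Theorem 2 of [1]. It assumes that both samples have the same known uniform design, with $\alpha,\beta\in(0,1]$ and $\gamma\in[1,3]$, and obtains the rate

$$r_*(n,m)=\max\{n^{-1/\lambda},\,(nN)^{-1/(\lambda+d/S)}\}.$$

Section 6.1 of [1] leaves unknown designs, covariate-dependent review and covariate shift open.

Here the auxiliary density $g$ and the labeled density $\omega g$ are both unknown. The functions $g$ and $\omega$ are bounded above and away from zero, $g$ has no smoothness, and $\omega$ has Hölder order $\sigma\in[0,1]$. For $\alpha,\beta\in(0,1]$ and every $\gamma\ge1$, Theorem 2 gives the rate

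$$r_{\rm sel}(n,m)=\min\Big\{r_*(n,0),\ \max\{r_*(n,m),\,r_a,\,r_b\}\Big\},\tag{1}$$

where, with $\bar\beta=\max\{\beta,\alpha+\sigma\}$,

$$r_a=\big(n^{\beta+\bar\beta}N^{\alpha+\sigma}\big)^{-1/(\lambda\bar\beta+d)},\qquad
r_b=\mathbf 1\{\alpha+\sigma<\beta\}\,(n^2N)^{-1/\{\lambda+d(2\beta-\sigma)/(\beta S)\}}.\tag{2}$$

The bounds agree up to constants, except that the lower bound loses $(\log n)^4$ when $\alpha+\sigma=\beta$. The lower bound already holds when $g$ is known to be uniform. The minimax rate of [1] is recovered as a special case.

In a chart-review study, $\omega(x)$ is the relative chance that a record with covariates $x$ is reviewed. Formula (1) measures the cost of not knowing this function. There is no cost at any pair of counts exactly when

$$\sigma\ge\sigma_*:=\beta(1-\lambda S/d).$$

For $\sigma<\sigma_*$, reaching the oracle order $n^{-1/\lambda}$ takes polynomially more auxiliary records. For $\sigma<\sigma_*/2$, the rate stays at its labeled-only value until $N/n$ exceeds a positive power of $n$ (Proposition 1).

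The estimator compares the response of a labeled record with that of a labeled neighbor. It compares the treatment either with the same neighbor or with a closer auxiliary neighbor. Selection adds one bias term to the second construction, and this term involves both matching distances.

The main work is the converse. The two distances can be traded against each other, so the prior has to defeat a whole curve of choices. We perturb the propensity and response along this curve and let the selection weight connect successive scales. The resulting terms telescope, and a labeled record's dependence on the hypothesis cancels unless it has an unusually close configuration of neighbors.

Sections 2–6 cover related work, the model, the estimator, the main theorem and its limitations. Appendices A–C develop the upper bound, the lower bound and the sample requirements. Appendix E assembles the proofs.

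## 2 Related work

The closest result is [1]. We follow its sampling framework, its guarded local polynomial inversion, and its use of random-sign frames and connected components in the lower bound. Its prior has one fine scale and a fixed design, and it yields the lower bound $r_*$. The terms $r_a$ and $r_b$ come from the multiscale construction of Appendix B.

Kennedy, Balakrishnan, Robins and Wasserman [2] identified the supervised rate $r_*(n,0)$. Hou and Li [3] proved its lower bound under uniform design and found the supervised exponent under a rough design. Their two exponents coincide when $\alpha,\beta\le1$. A rough design is therefore harmless for a single sample in our smoothness range, and the loss in (1) comes from the mismatch between two samples. Liu and Neykov [4] study the supervised problem under global loss. Aronow and Lopatto [5] couple design and regression perturbations in a lower bound for variance estimation. They also use weights whose squares sum to one, and a component decomposition.

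Differencing close pairs appears in Robins, Li, Tchetgen Tchetgen and van der Vaart [6], and for treatment effects in Gao and Han [7] and in [3]. Our pair estimator is of this known type. Our triple estimator is an unnormalized form of the double cross-fitting of Newey and Robins [8], which Kennedy [9] applied to the CATE. Restricting two resolutions through their product is also familiar from the third-order estimators of [6].

Zhang, Chakrabortty and Bradic [10] allow biased labeling with a vanishing labeled fraction and develop doubly robust inference for average effects. We know of no earlier minimax characterization for the pointwise problem with unequal samples and an unknown selection weight.

## 3 Setup and assumptions

Fix an integer $d\ge1$ and public parameters

$$\alpha,\beta\in(0,1],\quad \gamma\ge1,\quad \sigma\in[0,1],\quad L>1/2,\quad \varepsilon\in(0,1/2),\quad \Gamma>1.$$

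Constants $c,C>0$ depend only on these unless stated otherwise. As in [1], $\|\cdot\|_{H^a}\le L$ means that the partial derivatives through order $\lceil a\rceil-1$ are bounded by $L$ on $[0,1]^d$, and that those of top order are Hölder with exponent $a-\lceil a\rceil+1$ and constant $L$.

### 3.1 Primitive variables and identifying restrictions

A record has covariates $X\in[0,1]^d$, a binary treatment $A$, binary potential responses $Y(0),Y(1)$, and observed response $Y=Y(A)$.

**Assumption 1 (Conditional law).** Given $X$, the treatment is independent of $(Y(0),Y(1))$. The propensity $e$ takes values in $[\varepsilon,1-\varepsilon]$. The arm means $\mu_0$ and $\mu_0+\tau$ take values in $[0,1]$, and

$$\|e\|_{H^\alpha}\le L,\qquad \|\mu_0\|_{H^\beta}\le L,\qquad\|\tau\|_{H^\gamma}\le L.$$

**Assumption 2 (Design and selection).** The functions $g$ and $f=\omega g$ are probability densities on the cube, and $g,\omega$ take values in $[1/\Gamma,\Gamma]$. If $\sigma>0$, then $|\omega(x)-\omega(x')|\le L\|x-x'\|^\sigma$.

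Let $\mathcal M_\sigma$ be the class defined by these assumptions. Let $\mathcal M_\sigma^{\rm unif}$ be its subclass with $g\equiv1$, and $\mathcal M^{\circ}$ its subclass with $g\equiv\omega\equiv1$. For $\gamma\le3$, $\mathcal M^\circ$ is the class of [1].

### 3.2 Sampling experiment and risk

We observe $n\ge2$ records $(X,A,Y)$ with covariate density $f$, and $m\ge0$ records $(\tilde X,\tilde A)$ with covariate density $g$. All records are independent and share the conditional law in Assumption 1. With $x_0=(1/2,\dots,1/2)$, put

$$R(n,m;\mathcal M)=\inf_T\sup_{P\in\mathcal M}\mathbb E_P|T-\tau(x_0)|.$$

The infimum is over measurable, possibly randomized, decisions.

### 3.3 Rate notation

In addition to (1) and (2), write

$$r_o=n^{-1/\lambda},\qquad r_\triangle=\max\{r_*(n,m),r_a,r_b\},\qquad S_{\rm crit}=d/\lambda,\qquad q_*=S_{\rm crit}/S.$$

Then $r_o\le r_*(n,m)\le r_{\rm sel}\le r_*(n,0)\le1$. For a target error $t\in[r_o,1]$, set

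$$u(t)=(nt^\lambda)^{-1}\le1,\qquad \delta(t)=\min\{t^{1/S},N^{-1/d}\}.$$

**Definition 1 (Admissible scales).** A pair of positive numbers $(\xi,\delta)$ is admissible for $t$ if

$$\xi\le n^{-1/d},\qquad \delta\le\delta(t),\qquad \xi^\beta\delta^{\alpha+\sigma}\le t,\qquad (n\xi^d)(N\delta^d)\ge u(t).\tag{3}$$

**Lemma 1 (Variational form of the rate).** Let $t\in[r_o,1]$.

(a) $t\ge r_*(n,m)$ if and only if $Nt^{d/S}\ge u(t)$.

(b) An admissible pair exists if and only if $t\ge r_\triangle$. It can then be chosen with $\delta\le\xi$.

The proof is in Appendix C.

## 4 Estimation with outcome-free records

For $0<h\le1$, let $C_h=x_0+[-h/2,h/2)^d$. Let $\varphi(x)$ list the monomials in $(x-x_0)/h$ of degree at most $\lceil\gamma\rceil-1$, with the constant first. Call $\delta$ *dyadic* if $\delta=2^{-j}h$ for an integer $j\ge0$. Partition $C_h$ into cubes of side $\delta$ and put

$$P_\delta(x,x')=\delta^{-d}\,\mathbf 1\{x,x'\text{ lie in the same cube of the partition}\}.$$

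Let $\lambda_0>0$ be the least eigenvalue of $h^{-d}\int_{C_h}\varphi\varphi^\top$, which does not depend on $h$. Set $c_0=\varepsilon(1-\varepsilon)\Gamma^{-5}\lambda_0/2$.

**Algorithm 1 (Matched pairs and triples).**

1. Split the labeled records into groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Write $(X,A,Y)$ and $(X',A',Y')$ for members of the two groups.
2. For dyadic $\delta\le\xi$, use one of the weights
$$W_{\rm pair}=h^{-d}P_\delta(X,X')(A-A')\varphi(X),$$
$$W_{\rm triple}=h^{-d}P_\xi(X,X')P_\delta(X,\tilde X)(A-\tilde A)\varphi(X).$$
3. Average over all pairs, or all triples, with one record from each group involved:
$$\hat R=\operatorname{avg}\,W\,(Y-Y'),\qquad \hat Q=\operatorname{avg}\,W\{A\varphi(X)-A'\varphi(X')\}^\top.$$
4. If the least singular value of $\hat Q$ is at least $c_0/2$, return the first coordinate of $\hat Q^{-1}\hat R$, clipped to $[-1,1]$. Otherwise return zero.

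Call the outputs $T_{\rm pair}$ and $T_{\rm triple}$. Neither uses an estimate of $g$ or $\omega$.

**Theorem 1 (Upper bounds).** There is a constant $h_0\in(0,1]$ such that, for $h\le h_0$, dyadic $\delta\le\xi$ and $P\in\mathcal M_\sigma$,

$$\mathbb E_P|T_{\rm pair}-\tau(x_0)|\le C\Big[h^\gamma+\delta^S+\Big\{\frac1{nh^d}\Big(1+\frac1{n\delta^d}\Big)\Big\}^{1/2}\Big].$$

If $m\ge n$, then also

$$\mathbb E_P|T_{\rm triple}-\tau(x_0)|\le C\Big[h^\gamma+\delta^S+\xi^\beta\delta^{\alpha+\sigma}+\Big\{\frac1{nh^d}\Big(1+\frac1{n\xi^d}\Big)\Big(1+\frac1{N\delta^d}\Big)\Big\}^{1/2}\Big].$$

**Definition 2 (Tuned decision $T_*$).** If $m\ge n$ and $r_\triangle<r_*(n,0)$, use triples, with $t=r_\triangle$ and an admissible pair satisfying $\delta\le\xi$. Otherwise use pairs, with $t=r_*(n,0)$ and $\delta=\min\{t^{1/S},n^{-1/d}\}$. In both cases take $h=h_0t^{1/\gamma}$, multiply each matching scale by $h_0$, and round it down to a dyadic value.

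## 5 Sharp precision and sample requirements

**Theorem 2 (Minimax rate under unknown selection).** Fix the parameters of Section 3. Put $\mathcal L_n=1$ if $\alpha+\sigma\ne\beta$, and $\mathcal L_n=(\log n)^4$ otherwise. For all $n\ge2$ and $m\ge0$,

$$\frac{c\,r_{\rm sel}(n,m)}{\mathcal L_n}\le R(n,m;\mathcal M^{\rm unif}_\sigma)\le R(n,m;\mathcal M_\sigma)\le\sup_{P\in\mathcal M_\sigma}\mathbb E_P|T_*-\tau(x_0)|\le C\,r_{\rm sel}(n,m).$$

For all parameter values, $R(n,m;\mathcal M^\circ)\ge c\,r_*(n,m)$ also holds.

Proposition 1 shows that $r_{\rm sel}=r_*$ when $\sigma\ge\sigma_*$. In that case every class between $\mathcal M^\circ$ and $\mathcal M_\sigma$ has minimax rate $r_*$, with no logarithmic loss. The rate of [1] thus needs neither a known design nor a common population, and the condition on $\sigma$ cannot be weakened.

For an example, take $d=\gamma=1$, $\alpha=1/6$ and $\beta=1/12$, so that $\sigma_*=1/48$. With a common population the rate is $\max\{n^{-1/3},(nN)^{-1/7}\}$. It improves as soon as $N/n\to\infty$ and reaches the oracle order at $N=n^{4/3}$. With a merely bounded selection weight,

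$$R(n,m;\mathcal M_0)\asymp\max\big\{n^{-1/3},\ \min\{n^{-2/7},\ n^{-1/6}N^{-1/9}\}\big\}.$$

Auxiliary records now leave the order unchanged up to $N=n^{15/14}$, and the oracle order requires $N\gtrsim n^{3/2}$.

## 6 Discussion and limitations

With a common population, a labeled record and a nearby auxiliary record have exchangeable covariates. This symmetry makes the bias a product of two fine-scale increments. Selection breaks the symmetry by an amount of order $\delta^\sigma$. In the triple estimator, the resulting term is multiplied by the response-matching error $\xi^\beta$, which only labeled neighbors can reduce.

If $\omega$ is known, dividing $W_{\rm triple}$ by $\omega(X)$ removes $\omega$ from (5) below. The term $\xi^\beta\delta^{\alpha+\sigma}$ then disappears, and the same proof gives the rate $r_*$ for every $\sigma$. Recording the review probabilities can therefore save a polynomial factor in auxiliary records.

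### 6.1 Limitations and future work

When $\alpha+\sigma=\beta$, Theorem 2 determines the exponent but leaves a logarithmic gap. This case includes $\alpha=\beta$ with $\sigma=0$. As in [1], the nuisance orders are at most one and all smoothness orders are known. Selection may depend on covariates only, so treatment-dependent, response-dependent and sequential review are not covered.

# Appendices

## A Upper-bound proofs

Choose $\vartheta$ so that $\varphi^\top\vartheta$ is the Taylor polynomial of $\tau$ at $x_0$. Its first coordinate is $\tau(x_0)$, its norm is at most $C$, and $|\tau-\varphi^\top\vartheta|\le Ch^\gamma$ on $C_h$. Write $Q=\mathbb E\hat Q$. We repeatedly use $\int P_\delta(x,x')\,dx'=\mathbf 1_{C_h}(x)$.

### A.1 Population positivity and bias

**Lemma 2.** For a sufficiently small constant $h_0$ and all $h\le h_0$, the least singular value of $Q$ is at least $c_0$. The norm of $\mathbb E(\hat R-\hat Q\vartheta)$ is at most $C(h^\gamma+\delta^S)$ for pairs, and at most $C(h^\gamma+\delta^S+\xi^\beta\delta^{\alpha+\sigma})$ for triples.

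*Proof.* Let $e,e',\tilde e$ be the propensities at $x,x',\tilde x$. Given the covariates, the product of the treatment difference and $A\varphi(X)-A'\varphi(X')$ has mean

$$e(1-e')\varphi(x)+e'(1-e)\varphi(x')\quad\text{for pairs},$$
$$e(1-\tilde e)\varphi(x)-(e-\tilde e)e'\varphi(x')\quad\text{for triples}.$$

Replacing every propensity by $e(x_0)$ changes $Q$ by at most $Ch^\alpha$ in operator norm. After the replacement, the part containing $\varphi(x)\varphi(x)^\top$ is at least $2c_0$ times the identity, by overlap and the density bounds. The part containing $\varphi(x)\varphi(x')^\top$ vanishes for triples. For pairs it is a positive multiple of $\sum_{\rm cubes}(\int f\varphi)(\int f\varphi)^\top$, which is positive semidefinite. Taking $Ch_0^\alpha\le c_0$ proves the first claim.

Given covariates and treatments, $Y-A\varphi(X)^\top\vartheta$ has mean $\mu_0(X)+O(h^\gamma)$ on $C_h$. Since $\mathbb E\|W\|\le C$,

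$$\mathbb E(\hat R-\hat Q\vartheta)=\mathbb E\big[W\{\mu_0(X)-\mu_0(X')\}\big]+O(h^\gamma).\tag{4}$$

For pairs, the integrand contains $(e-e')\{\mu_0(x)-\mu_0(x')\}=O(\delta^S)$.

For triples, the two partitions are nested. Hence the measure

$$h^{-d}P_\xi(x,x')P_\delta(x,\tilde x)\,g(x)g(\tilde x)f(x')\,dx\,d\tilde x\,dx'$$

is symmetric in $(x,\tilde x)$, and its mass is at most $C$. The first term of (4) is the integral of $(e-\tilde e)\Phi(x,x')$ against it, where

$$\Phi(x,x')=\omega(x)\varphi(x)\{\mu_0(x)-\mu_0(x')\}.\tag{5}$$

By symmetry we may replace the integrand by $\frac12(e-\tilde e)\{\Phi(x,x')-\Phi(\tilde x,x')\}$. Its norm is at most

$$C\delta^\alpha\{\delta^\beta+\xi^\beta\delta^\sigma+\xi^\beta\delta/h\}.$$

Finally, $\xi^\beta\delta/h\le\xi^\beta(\delta/\xi)^\beta=\delta^\beta$. ∎

### A.2 Sampling error

**Lemma 3.** Each entry of $\hat R$ and $\hat Q$ has variance at most $C$ times the corresponding expression in braces in Theorem 1.

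*Proof.* Let $\mathcal H$ be the summand of an entry. Expand the variance and group pairs of summands by the set $E$ of groups in which they share a record. This gives

$$\operatorname{Var}(\operatorname{avg}\mathcal H)\le\sum_{E\ne\emptyset}\frac{\mathbb E\big[\mathbb E(\mathcal H\mid\text{records in }E)^2\big]}{\text{product of the group sizes in }E}.$$

For triples, $|\mathcal H|\le Ch^{-d}P_\xi(X,X')P_\delta(X,\tilde X)$. Number the groups in the order $X,X',\tilde X$. Integration bounds the numerators by a constant times:

- $h^{-d}$ for singletons;
- $h^{-d}\xi^{-d}$ for $\{1,2\}$ and $\{2,3\}$;
- $h^{-d}\delta^{-d}$ for $\{1,3\}$;
- $h^{-d}\xi^{-d}\delta^{-d}$ for $\{1,2,3\}$.

The labeled groups have size at least $n/3$, and $m\ge\max\{n,N/2\}$. This proves the triple bound. For pairs the numerators are at most $Ch^{-d}$ and $Ch^{-d}\delta^{-d}$. ∎

## B Original-record lower bounds

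Throughout this appendix, fix $r_o<t<r_{\rm sel}$ and write $u=u(t)\in[1/n,1)$. By Lemma 1, with part (a) applied at $m=0$,

$$nt^{d/S}<u,\qquad\text{and no pair is admissible for }t.\tag{6}$$

### B.1 The chain of scales

Put $\delta_j=2^{1-j}\delta(t)$. Let $K\ge0$ be the least integer with $N\delta_{K+1}^d\le u$, so that $K\le1+\log_2n$. We distinguish two cases.

- **Case A:** $t^{1/S}\le N^{-1/d}$. Then $\delta_1^S=t$.
- **Case B:** $t^{1/S}>N^{-1/d}$. Then $N\delta_1^d=1$ and $K\ge1$.

Let $\nu=|\alpha+\sigma-\beta|/4\le1/2$. If $K=0$, set $w_1=1$ and $t_0=t$. Otherwise, for $1\le k\le K$, set

$$(w_k,t_0)=\begin{cases}\big(2^{-\nu\min\{k-1,K-k\}},\ t\big),&\nu>0,\\[2pt] \big(\max\{2^{(1-k)/2},1/K\},\ t/K^4\big),&\nu=0,\end{cases}$$

and put $w_{K+1}=w_K$. In all cases $w_1=1$, $w_k\le1$ and $\sum_kw_k\le C$, and consecutive weights have ratio in $[2^{-1/2},2^{1/2}]$. Define $\xi_1,\dots,\xi_K$ by

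$$(n\xi_k^d)(N\delta_k^d)=w_ku.\tag{7}$$

**Lemma 4.** We have $n\delta_1^d\le u$. If $K\ge1$, then $\delta_1\le\xi_1<\dots<\xi_K\le n^{-1/d}$, with consecutive ratios $\xi_{k+1}/\xi_k$ in $[2^{1/2},2^{3/2}]$, and

$$t_0\le w_k^3\,\xi_k^\beta\,\delta_k^{\alpha+\sigma}\qquad(1\le k\le K).\tag{8}$$

*Proof.* The first claim follows from (6). Since $N\delta_1^d\le1$, equation (7) gives $n\xi_1^d\ge u\ge n\delta_1^d$. It also gives $\xi_{k+1}/\xi_k=2(w_{k+1}/w_k)^{1/d}$.

Put $\bar\xi_k=w_k^{-1/d}\xi_k\ge\xi_k$. Because $N\delta_k^d>u$ for $k\le K$, we have $\bar\xi_k\le n^{-1/d}$. Thus $(\bar\xi_k,\delta_k)$ meets every condition of (3) except possibly the third. By (6) it violates the third:

$$\Psi_k:=\bar\xi_k^{\,\beta}\delta_k^{\alpha+\sigma}>t.$$

The sequence $\Psi_k$ is geometric with ratio $2^{\beta-\alpha-\sigma}$. Therefore $\Psi_k\ge2^{4\nu\min\{k-1,K-k\}}t$, and $w_k^4\Psi_k\ge t_0$ under either definition of the weights. Now use $\xi_k^\beta\ge w_k\bar\xi_k^{\,\beta}$. ∎

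### B.2 The priors

Let $|\cdot|_\circ$ denote distance to $\frac12\mathbb Z$, and put $\operatorname{dist}(x,x')=\max_l|x_l-x'_l|_\circ$. We use two small constants, $\eta\in(0,1/2]$ and $\kappa\in(0,1]$. They will be chosen in that order.

For $0<\delta\le1$, put $\delta'=1/(2\lceil1/(\eta\delta)\rceil)\in[\eta\delta/4,\eta\delta/2]$. For $z$ in the grid $(\delta'\mathbb Z/\frac12\mathbb Z)^d$, define

$$\psi_z(x)=\prod_{l=1}^d\cos\Big(\frac\pi2\min\{1,|x_l-z_l|_\circ/\delta'\}\Big).$$

At each point at most $2^d$ of these functions are nonzero, and $\sum_z\psi_z^2=1$. A *field of scale $\delta$* is the sum $\sum_z\pm\psi_z$ with independent fair signs. It has the following properties.

- It is symmetric in law, with mean zero and variance one at every point.
- It is bounded by $2^{d/2}$ and has Lipschitz constant at most $C/(\eta\delta)$.
- It has period $1/2$ in every coordinate.
- Its values at points with $\operatorname{dist}\ge\eta\delta$ involve disjoint sets of signs.

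Fix a smooth function $B$ supported in $(-1/2,1/2)^d$, with $0\le B\le1$ and $B(0)=1$.

**Algorithm 2 (Multiscale priors).**

1. Draw independent fields $F_j$ of scale $\delta_j$ for $j\le K+1$, and $G_k$ of scale $\xi_k$ for $k\le K$. Put
$$a_j=\kappa w_j\delta_j^\alpha,\qquad b_k=\kappa w_k\xi_k^\beta,$$
$$U_j=\sum_{l\le j}a_lF_l,\qquad U=U_{K+1},\qquad V=\sum_{k\le K}b_kG_k.$$
2. With $U_0=0$, define
$$H_j=U_{j-1}+(1-U_{j-1}^2)F_j/a_j\qquad(1\le j\le K+1).$$
In Case B, replace $H_1$ by $0$.
3. Put $\tau_*=\kappa^3t_0$, $h=t^{1/\gamma}/2$ and $v=(1/2,0,\dots,0)$. Define
$$D(x)=\tau_*\sum_{l\in\mathbb Z}(-1)^lB\Big(\frac{x-x_0-lv}h\Big),$$
$$\Delta_k=\frac{G_k}{b_k}(H_{k+1}-H_k),\qquad \rho=-D\sum_{k=1}^K\Delta_k.$$
4. Under hypothesis $\theta\in\{-1,1\}$, take
$$g=1,\quad \omega=1+\theta\rho,\quad e=\frac{1+U}2,\quad \mu_0=\frac{1+V-\theta D(1+H_1)}2,\quad \tau=\theta D,$$
with $A,Y(0),Y(1)$ conditionally independent given $X$.

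Consecutive $a_j$, and consecutive $b_k$, have ratios in $[1/4,4]$. Write $s=2A-1$ and $y=2Y-1$. Relative to uniform covariates and fair signs, an auxiliary record has likelihood $1+sU$. A labeled record has likelihood

$$\ell_\theta=(1+\theta\rho)(1+sU)\{1+yV+\theta yD(s-H_1)\}.\tag{9}$$

Let $\mathsf M_\theta$ be the mixture law of all $N$ records, and write $\mathsf H^2=\int(\sqrt{d\mathsf M_1}-\sqrt{d\mathsf M_{-1}})^2$.

**Theorem 3 (Mixture certificate).** The constants $\eta,\kappa$ can be chosen, depending only on the public parameters, so that the following holds whenever $r_o<t<r_{\rm sel}$. Both priors are supported on $\mathcal M_\sigma^{\rm unif}$, their targets are $\tau(x_0)=\theta\kappa^3t_0$, and $\mathsf H^2\le1/4$. If also $t<r_*(n,m)$, then $t_0=t$ and both priors are supported on $\mathcal M^\circ$.

The next four lemmas supply the proof.

**Lemma 5 (Membership).** Given $\eta$, the following hold for all sufficiently small $\kappa$. Every realization belongs to $\mathcal M_\sigma^{\rm unif}$. The weight $\omega$ and both likelihoods lie in $[1/2,2]$. Moreover,

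$$\tau_*+\sum_j\Big(a_j+\frac{\tau_*}{a_j}\Big)+\sum_k\Big(b_k+\frac{\tau_*}{b_ka_k}+\frac{\tau_*}{b_ka_{k+1}}\Big)\le1.\tag{10}$$

*Proof.* Constants in this proof may depend on $\eta$. Say that a function has *size $z$ at scale $\delta$* if it is bounded by $Cz$ and has Lipschitz constant at most $Cz/\delta$. Its Hölder seminorm of order $a\in(0,1]$ is then at most $Cz\delta^{-a}$.

Summing over levels gives $\|U\|_{H^\alpha}+\|V\|_{H^\beta}\le C\kappa$. The bumps in $D$ have disjoint supports, so $\|D\|_{H^\gamma}\le C\tau_*h^{-\gamma}\le C\kappa^3$. The same bound holds in $H^\beta$.

The function $H_j$ has size $1/a_j$ at scale $\delta_j$. Also $2h\ge n^{-1/d}\ge\delta_1$, because $t^{d/\gamma}\ge t^\lambda\ge1/n$. In Case A, $DH_1$ therefore has size $\tau_*/a_1\le\kappa^2\delta_1^\beta$ at scale $\delta_1$, so $\|DH_1\|_{H^\beta}\le C\kappa^2$. In Case B it is zero.

Since $\xi_k\ge\delta_k$, the function $D\Delta_k$ has size $\tau_*/(a_kb_k)$ at scale $\delta_k$. By (8),

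$$\frac{\tau_*}{a_kb_k}\le\kappa w_k\delta_k^\sigma.\tag{11}$$

Hence $|\rho|\le C\kappa$, and for $\sigma>0$ its $\sigma$-Hölder seminorm is at most $C\kappa$. The fields are periodic and $D(x+v)=-D(x)$. So $\rho(x+v)=-\rho(x)$, and $\int_{[0,1]^d}\omega=1$ for every realization.

For small $\kappa$ these bounds give both assumptions and the likelihood bounds. They also give (10). Indeed, when $K\ge1$, each $\tau_*/a_j$ is at most some $\tau_*/(b_ka_j)$ with $j\in\{k,k+1\}$, which (11) controls. When $K=0$, Case A applies. ∎

### B.3 Exact cancellation

Fix all covariates $x_1,\dots,x_N$, with the labeled records listed first. For a labeled record $i$, define:

- $I_i$: the least $k\le K$ such that another labeled record lies at $\operatorname{dist}<\eta\xi_k$, or $K+1$ if there is none;
- $J_i$: the largest $j\le K+1$ such that another record of either type lies at $\operatorname{dist}<\eta\delta_j$, or $0$ if there is none. In Case B, replace $J_i$ by $\max\{J_i,1\}$.

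Put

$$Z_i=(J_i-I_i+1)_+\,\mathbf 1\{D(x_i)\ne0\}.$$

The likelihood involves the $F$-fields at all records and the $G$-fields at labeled records only. Among these values, each $G_k(x_i)$ with $k<I_i$ is independent of all the others jointly. The same is true of each $F_j(x_i)$ with $j>J_i$.

For functions of the field values at $x_i$, write $\doteq$ when they have the same conditional expectation given the values entering the other records' likelihoods. We drop the index $i$ and decompose $\ell_\theta=\ell^{\rm even}+\theta\ell^{\rm odd}$.

**Lemma 6 (Telescoping identity).** With sums restricted to $k\le K$,

$$\ell^{\rm odd}\doteq D(1+sU)\Big\{y(s-H_I)\mathbf 1\{I\le J\}-(1+yV)\sum_{I\le k\le J}\Delta_k\Big\},\tag{12}$$

$$\ell^{\rm even}\doteq(1+sU)\Big\{1+yV-yD^2(s-H_1)\sum_{I\le k\le\max\{J,1\}}\Delta_k\Big\}.\tag{13}$$

In particular, the right side of (12) is zero when $Z=0$.

*Proof.* Expanding (9) gives

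$$\ell^{\rm odd}=D(1+sU)\Big\{y(s-H_1)-(1+yV)\sum_{k=1}^K\Delta_k\Big\}.$$

It also shows that $\ell^{\rm even}$ equals the right side of (13) with the sum taken over all $k$.

For $k<I$, integrate out $G_k$. This replaces $(1+yV)G_k/b_k$ by $y$, so these terms of the odd sum telescope to $y(H_I-H_1)$. In the even part they vanish.

For $j>J$, integrate out $F_j,\dots,F_{K+1}$. Then $s(1+sU)$ becomes $s+U_{j-1}$. The product $H_j(1+sU)$ becomes

$$U_{j-1}(1+sU_{j-1})+s(1-U_{j-1}^2)=s+U_{j-1}.$$

The redefined $H_1$ of Case B does not occur here, since $J\ge1$ in that case. It follows that

$$(s-H_j)(1+sU)\,\Xi\doteq0\qquad(j>J)\tag{14}$$

for every function $\Xi$ of the $G$-values and $F_1,\dots,F_{j-1}$ at this record.

Write $H_{k+1}-H_k=(s-H_k)-(s-H_{k+1})$. Then (14) removes the remaining odd terms with $k>J$, and removes $y(s-H_I)$ if $I>J$. Since $H_1$ depends only on $F_1$, it also removes the even terms with $k>\max\{J,1\}$. ∎

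### B.4 The component bound

Join two records if their covariates have $\operatorname{dist}<\eta N^{-1/d}$. Also join two labeled records if they have $\operatorname{dist}<\eta n^{-1/d}$. Likelihoods in different connected components involve disjoint sets of signs. For a component $\mathcal C$, let $\Lambda_{\theta,\mathcal C}$ be the prior expectation of the product of its likelihoods.

**Lemma 7.** Suppose (10) holds. There is $C_0\ge1$, depending only on $d$, such that for every component with $p$ records and all treatments and responses,

$$|\Lambda_{1,\mathcal C}-\Lambda_{-1,\mathcal C}|\le C_0^{\,p}\,\tau_*\,Z_{\mathcal C}.$$

Here $Z_{\mathcal C}$ is the largest $Z_i$ in $\mathcal C$, or zero if $\mathcal C$ has no labeled record.

*Proof.* Replace the labeled likelihoods, one at a time, by their reduced forms (12)–(13). A reduced form still involves only the fields at its own record, so no replacement changes $\Lambda_{\theta,\mathcal C}$. If $Z_{\mathcal C}=0$, the resulting product does not depend on $\theta$. Assume from now on that $Z_{\mathcal C}\ge1$.

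*Step 1: expansion.* At each record consider the following *atoms*:

- treatment atoms $a_jF_j$ and outcome atoms $b_kG_k$;
- the constant $\tau_*$;
- half-links $\tau_*F_j/a_j$;
- links $\tau_*G_kF_j/(b_ka_j)$ with $j\in\{k,k+1\}$.

The last three kinds are *signal atoms*. The weight of an atom is its deterministic coefficient. By (10), the weights at one record sum to at most one. We have

$$H_{k+1}-H_k=(1-U_k^2)\frac{F_{k+1}}{a_{k+1}}-(1-U_{k-1}^2-a_k^2)\frac{F_k}{a_k},$$

except that the last parenthesis is $-a_1^2$ when $k=1$ in Case B.

Consequently, each reduced likelihood is a linear combination of ordered products of at most five atoms, with coefficients bounded by an absolute constant. Each product contains at most one link. Products in the odd part contain one signal atom, and those in the even part contain zero or two. At most $2Z_i+5$ different signal atoms occur at record $i$.

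Pad each product to length five with the atom $1$. Call a choice of one product per record a *word*. A word has $5p$ positions, and its weight is the product of its atom weights. The fields are bounded, so $|\Lambda_{1,\mathcal C}-\Lambda_{-1,\mathcal C}|$ is at most $C_d^{\,p}$ times the total weight of the words that have an odd number of signal atoms and nonzero expectation.

*Step 2: parity.* We show that each such word contains at most three atoms whose combined weight is at most $16^p\tau_*$. This is clear if it contains the constant $\tau_*$, so suppose it does not.

The fields are independent and symmetric, so each occurs an even number of times in the word. Form a multigraph whose vertices are the fields and whose edges are the links in the word. Attach each half-link to its field. Some connected piece of this multigraph carries an odd number of signal atoms. There are at most $p$ links, so the indices in this piece differ by at most $p$.

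Each signal atom in the piece uses exactly one $F$-field. By parity, the word also contains a treatment atom $a_{j'}F_{j'}$ whose field lies in the piece. If the piece carries a half-link with index $j$, these two atoms have combined weight

$$\tau_*a_{j'}/a_j\le4^p\tau_*.$$

Otherwise the piece has an odd number of links, each using one $G$-field. The word then contains an outcome atom $b_{k'}G_{k'}$ whose field lies in the piece. Together with any link $(k,j)$ of the piece, the selected atoms have weight

$$\tau_*\,(a_{j'}/a_j)\,(b_{k'}/b_k)\le16^p\tau_*.$$

*Step 3: summation.* There are at most $(5p)^3$ choices of positions for the selected atoms. There are at most $7Z_{\mathcal C}$ choices of the selected signal atom, and then at most $(2p+1)^2$ choices of the other indices. Summing freely over all remaining positions contributes at most $2^{5p}$, by (10). Multiplying these factors proves the lemma. ∎

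### B.5 Counting informative records

Put $C_1=4C_0^2$ and $\chi=4(4\eta)^d$. Fix $\eta\le1/2$ so that $\exp(1)\,C_1\chi\le1/2$. Let $p_i$ be the size of the component containing record $i$.

**Lemma 8.** If the covariates are independent with densities at most two, then $\mathbb E[Z_i^2C_1^{p_i}]\le Ch^du$ for each labeled record $i$.

*Proof.* For any point $x$ and any $z>0$, a covariate lies at $\operatorname{dist}<z$ from $x$ with probability at most $2(4z)^d$.

Condition on the covariates of at most three records, including $i$. Suppose exactly $l$ further records are connected to them. These records form a forest rooted at the fixed ones, and a given set of $l$ records has at most $(l+3)^l$ parent maps. A labeled child is adjacent to its parent with probability at most $2(4\eta)^d/n$. For an auxiliary child the bound is $2(4\eta)^d/N$. These bounds sum over all records to at most $\chi$.

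Integrating leaves first and summing over sets, the event has probability at most

$$(l+3)^l\chi^l/l!\le\exp(l+3)\,\chi^l.$$

By the choice of $\eta$, the conditional expectation of $C_1^{p_i}$ is at most $2\exp(3)C_1^3$.

Next, counting index pairs in $[I_i,J_i]$ gives

$$Z_i^2\le2\cdot\mathbf 1\{D(x_i)\ne0\}\sum_{1\le k\le j\le K+1}\mathbf 1\{I_i\le k,\ J_i\ge j\}.$$

The event $D(x_i)\ne0$ has probability at most $4h^d$. Set $\xi_{K+1}=n^{-1/d}$.

- The event $I_i\le k$ requires a labeled witness within $\eta\xi_k$, unless $k=K+1$. In that case $n\xi_k^d=1$.
- The event $J_i\ge j$ requires a witness within $\eta\delta_j$, unless $j=1$ in Case B. In that case $N\delta_j^d=1$.

Take a union bound over the witnesses and apply the conditional bound on $C_1^{p_i}$. Configurations in which one labeled record serves as both witnesses contribute at most $Cn\delta_j^d$. All others contribute at most $C(n\xi_k^d)(N\delta_j^d)$. Thus

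$$\mathbb E[Z_i^2C_1^{p_i}]\le Ch^d\sum_{k\le j}\big\{(n\xi_k^d)(N\delta_j^d)+n\delta_j^d\big\}\le Ch^d\Big\{\sum_{k=1}^{K+1}(n\xi_k^d)(N\delta_k^d)+n\delta_1^d\Big\}.$$

The last expression in braces is at most $Cu$, by (7), the definition of $K$ and Lemma 4. ∎

## C Acquisition consequences and supervised comparison

### C.1 Complete acquisition statement

**Proposition 1.** Fix the parameters of Section 3.

(a) $R(n,m;\mathcal M_\sigma)\asymp r_*(n,m)$ uniformly in $n\ge2$ and $m\ge0$ if and only if $\sigma\ge\sigma_*$. In that case $r_{\rm sel}=r_*$.

Now suppose $S<S_{\rm crit}$. For a sequence $m_n$, put $N_n=n+m_n$, and define

$$q_\sigma^+=\max\Big\{q_*,\frac{S_{\rm crit}-\beta}{\alpha+\sigma}\Big\},\qquad q_\sigma^-=1+\frac{q_*(\sigma_*-2\sigma)_+}{(1+q_*)\bar\beta}.$$

(b) $r_{\rm sel}(n,m_n)=O(r_o)$ if and only if $\liminf N_n/n^{q_\sigma^+}>0$. Moreover, $q_\sigma^+>q_*$ exactly when $\sigma<\sigma_*$.

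(c) $r_{\rm sel}(n,m_n)/r_{\rm sel}(n,0)\to0$ if and only if $N_n/n^{q_\sigma^-}\to\infty$.

If $\alpha+\sigma\ne\beta$, parts (b) and (c) also hold with $R(\cdot,\cdot\,;\mathcal M_\sigma)$ in place of $r_{\rm sel}$.

At $m=0$, formula (1) reduces to the supervised rate $r_*(n,0)$ of [2].

### C.2 Rate algebra

*Proof of Lemma 1.* Part (a) restates $nNt^{\lambda+d/S}\ge1$.

For (b), write $\alpha'=\alpha+\sigma$ and maximize $\xi\delta$ under the first three constraints of (3). These constraints give $\xi\delta\le n^{-1/d}\delta(t)$, and also

$$\xi\delta\le\begin{cases}n^{-(1-\beta/\alpha')/d}\,t^{1/\alpha'},&\alpha'\ge\beta,\\ \delta(t)^{1-\alpha'/\beta}\,t^{1/\beta},&\alpha'<\beta.\end{cases}\tag{15}$$

The smaller of the two bounds is attained. Take $\xi=n^{-1/d}$ in the first case or $\delta=\delta(t)$ in the second, and make the other scale as large as allowed.

The fourth constraint is $n^2N(\xi\delta)^dt^\lambda\ge1$. An admissible pair therefore exists exactly when both bounds satisfy this inequality.

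- The bound $n^{-1/d}\delta(t)$ does so exactly when $t\ge r_*(n,m)$.
- The first line of (15) does so exactly when $t\ge r_a$.
- In the second line, the two candidates $N^{-1/d}$ and $t^{1/S}$ for $\delta(t)$ give $t\ge r_a$ and $t\ge r_b$, respectively.

Finally, if $\xi<\delta$, replace $\xi$ by $\delta$. Admissibility is preserved because $\delta\le n^{-1/d}$ and $\delta^{S+\sigma}\le t$. ∎

## D Verification note

The proofs have not been machine-checked. They use Taylor's theorem and elementary properties of the Hellinger distance, and they do not rely on any theorem from the cited papers.

## E Proofs of the main results

*Proof of Theorem 1.* Let $T$ be either decision. On the inversion branch, $|T-\tau(x_0)|\le(2/c_0)\|\hat R-\hat Q\vartheta\|$, since clipping cannot increase the error. On the other branch the error is at most one, and Lemma 2 gives $\|\hat Q-Q\|>c_0/2$. Hence

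$$|T-\tau(x_0)|\le\frac2{c_0}\big(\|\hat R-\hat Q\vartheta\|+\|\hat Q-Q\|\big).$$

Take expectations and apply Lemmas 2 and 3. ∎

*Proof of Theorem 3.* Take $\eta$ from Section B.5 and $\kappa$ small enough for Lemma 5. That lemma gives membership, and $D(x_0)=\tau_*$ gives the targets.

The density of $\mathsf M_\theta$ is $\prod_{\mathcal C}\Lambda_{\theta,\mathcal C}$. Averaging $\Lambda_{\theta,\mathcal C}$ over fair treatment and response signs gives

$$\bar\Lambda_{\mathcal C}=\mathbb E\prod_{i\in\mathcal C,\ i\le n}\{1+\theta\rho(x_i)\}.$$

Reversing all $G$-fields changes $\rho$ to $-\rho$, so $\bar\Lambda_{\mathcal C}$ does not depend on $\theta$. The two mixtures thus have the same covariate law. Given the covariates, the components are independent, with densities $\Lambda_{\theta,\mathcal C}/\bar\Lambda_{\mathcal C}$.

For a component of size $p$, both $\Lambda_{\theta,\mathcal C}$ and $\bar\Lambda_{\mathcal C}$ are at least $2^{-p}$. By Lemma 7, its conditional squared Hellinger distance is at most

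$$4^p\max|\Lambda_{1,\mathcal C}-\Lambda_{-1,\mathcal C}|^2\le C_1^p\tau_*^2Z_{\mathcal C}^2.$$

Squared Hellinger distance is subadditive over products and averages over a common marginal. Therefore

$$\mathsf H^2\le\tau_*^2\sum_{i\le n}\mathbb E[Z_i^2C_1^{p_i}],$$

where the expectation is under the common covariate law. Given the fields, the covariates are independent with densities at most two. Lemma 8 now gives

$$\mathsf H^2\le C\tau_*^2\,nh^du\le C\kappa^6\,nt^\lambda u=C\kappa^6.$$

Decrease $\kappa$ to make this at most $1/4$.

If $t<r_*(n,m)$, Lemma 1(a) gives $Nt^{d/S}<u$. Then $K=0$, so $t_0=t$ and $\rho=0$. ∎

*Proof of Theorem 2.*

1. *Upper bound.* In Definition 2 we have $t\ge r_o$, so $n^{-1/d}\le t^{1/\gamma}$. The matching scales are therefore at most $h$ before rounding, and rounding changes them by a factor of at most two. By Lemma 1, every bias term in Theorem 1 is at most $Ct$. The expression in braces is at most $C/\{nt^{d/\gamma}u(t)\}=Ct^2$. If $m\ge n$, then $t=r_{\rm sel}$. If $m<n$, then $t=r_*(n,0)\le2r_*(n,m)\le2r_{\rm sel}$.

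2. *Testing inequality.* Suppose two priors have targets $\pm z$, and their mixtures have $\mathsf H^2\le1/4$. Since $|T-z|+|T+z|\ge2z$, the average of the two Bayes risks is at least
$$z(1-\mathrm{TV})\ge z(1-\mathsf H)\ge z/2.$$
Independent randomization does not change either distance.

3. *Oracle bound.* Take $g=\omega=1$, $e=\mu_0=1/2$ and $\tau=\pm\kappa r_oB((x-x_0)/h)$, with $h=r_o^{1/\gamma}/2$. For small $\kappa$ these laws lie in $\mathcal M^\circ$. Their auxiliary laws agree, and $\mathsf H^2\le C\kappa^2nr_o^2h^d\le1/4$. Thus $R(n,m;\mathcal M^\circ)\ge cr_o$.

4. *Remaining range.* If $r_{\rm sel}>r_o$, apply Theorem 3 and let $t\uparrow r_{\rm sel}$. Since $K\le1+\log_2n$, we have $t_0\ge ct/\mathcal L_n$. This proves the lower bound over $\mathcal M_\sigma^{\rm unif}$. If $r_*(n,m)>r_o$, letting $t\uparrow r_*(n,m)$ in the last assertion of Theorem 3 proves the bound over $\mathcal M^\circ$. ∎

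*Proof of Proposition 1.* Write $\alpha'=\alpha+\sigma$. Direct calculation gives

$$\frac{S_{\rm crit}-\beta}{\alpha'}-q_*=\frac{q_*(\sigma_*-\sigma)}{\alpha'},\qquad \frac{r_a}{r_o}=\Big(\frac{n^{S_{\rm crit}-\beta}}{N^{\alpha'}}\Big)^{1/(\lambda\bar\beta+d)}.\tag{16}$$

(a) Let $\sigma\ge\sigma_*$ and $t=r_*(n,m)$. Take $(\xi,\delta)=(n^{-1/d},\delta(t))$. The last condition of (3) holds by Lemma 1(a). Since $\xi\le t^{1/S_{\rm crit}}$,

$$\xi^\beta\delta^{\alpha'}\le t^{\beta/S_{\rm crit}+\alpha'/S}\le t.$$

The pair is admissible, so $r_{\rm sel}=r_*$. Theorem 2, including its bound over $\mathcal M^\circ$, gives the comparison.

If $\sigma<\sigma_*$, then $S<S_{\rm crit}$. At $N=\lceil n^{q_*}\rceil$ we have $r_*(n,m)=r_o$. However, $r_*(n,0)$ exceeds $r_o$ by a positive power of $n$, and by (16) so does $r_a$. Theorem 2 then shows that $R/r_*$ is unbounded.

(b) Since $r_*(n,0)/r_o\to\infty$, the condition is equivalent to $r_\triangle=O(r_o)$. The product term forces $N\gtrsim n^{q_*}$, and (16) forces the other requirement. Conversely, if $N\ge n^{q_\sigma^+}$, then $(n^{-1/d},N^{-1/d})$ is admissible for $r_o$. Changing $N$ by a constant factor changes $r_\triangle$ by at most a constant factor. The last claim follows from (16).

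(c) Put $t=r_*(n,0)$ and $z=2q_*/(1+q_*)$, so that $t^{-d/S}=n^z$ and $t^{-\lambda}=n^{2-z}$. The ratio tends to zero exactly when every term of $r_\triangle$ is $o(t)$. This always holds for $r_o$, and it holds for the product term exactly when $N/n\to\infty$. Define

$$q=1+\frac{z(\beta-\sigma)-\beta}{\bar\beta}=1+\frac{z(\sigma_*/2-\sigma)}{\bar\beta}.$$

If $\alpha'\ge\beta$, substitution shows that $r_a=o(t)$ exactly when $N/n^q\to\infty$. If $\alpha'<\beta$, the same condition characterizes $r_b=o(t)$. In that case $r_a=o(t)$ requires only $N/n^{z\alpha/\alpha'}\to\infty$, and $z\alpha/\alpha'\le z(1-\sigma/\beta)=q$. Finally, $q_\sigma^-=\max\{1,q\}$.

The statements about the risk follow from Theorem 2. ∎

## References

[1] CausalSmith working paper on the two-sample pointwise CATE annotation frontier. causalsmith.org/papers/stat_twosample_pointcate_annotation_frontier_v1.

[2] E. H. Kennedy, S. Balakrishnan, J. M. Robins and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52 (2024), 793–816.

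[3] Y. Hou and Z. Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.

[4] S. Liu and M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.

[5] P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

[6] J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2 (2008), 335–421.

[7] Z. Gao and Y. Han. Minimax optimal nonparametric estimation of heterogeneous treatment effects. *Advances in Neural Information Processing Systems* 33 (2020).

[8] W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

[9] E. H. Kennedy. Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics* 17 (2023), 3008–3049.

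[10] Y. Zhang, A. Chakrabortty and J. Bradic. The decaying missing-at-random framework: model doubly robust causal inference with partially labeled data. arXiv:2305.12789, 2023.
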